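\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\bs}{\boldsymbol}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\MOT}{\mathsf{MOT}}
\newcommand{\Leb}{\mathcal L^d}
\newcommand{\Tan}{\mathsf T}
\DeclareMathOperator{\osc}{osc}

\title{Sharp Uniform Stability of Dual Potentials\\ in Multimarginal Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove sharp stability estimates, in the uniform norm, for mutually
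$c$-conjugate potentials in optimal transport with $K$ marginals. Cheryala,
Alaya and Bouzebda showed that the normalized conjugate class is a
$(2^K-1)$-Lipschitz function of the cost. They also obtained one-sided H\"older
estimates for optimizers under a growth hypothesis, which they verified on
finite spaces. We show that the optimal Lipschitz constant is $2K-1$. We then
prove the growth hypothesis for Lipschitz costs that are $\alpha$-semiconcave in
each variable, when $K-1$ reference marginals have densities bounded below on
John domains of $\R^d$. The optimizer sets are then H\"older stable in Hausdorff
distance, under uniform perturbations of the cost and $W_1$ perturbations of all
marginals, with exponent $\min\{1/(d+1),\alpha/(1+\alpha)\}$. No twist or
curvature condition is needed. For every $K\ge3$, $d$ and $\alpha$, this exponent
is optimal, even if all marginals are uniform and only the cost varies. With two
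marginals and a bounded density, the optimal exponent for cost perturbations is
instead $\alpha/(1+\alpha)$ in every dimension.
\end{abstract}

\noindent\textbf{MSC classification.} 49Q22; 49N15; 49K40.

\section{Introduction}

Multimarginal optimal transport seeks the cheapest joint law of several random
variables with given distributions. It includes the Wasserstein barycenter
problem~\cite{AC} and various models in economics and physics~\cite{Pass}. The
solutions of its dual problem describe the sensitivity of the value to each
marginal. Since costs and marginals are usually known only approximately, one
wants to know how far these solutions move when the data change.

Let $X_1,\ldots,X_K$ be compact metric spaces, let $X=\prod_kX_k$, and let
$c\in\mathcal C(X)$. For probability marginals $\bs\mu=(\mu_1,\ldots,\mu_K)$,
Cheryala, Alaya and Bouzebda~\cite{CAB} write Kantorovich duality as
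\begin{equation}\label{eq:duality}
\MOT_c(\bs\mu):=\min_{\pi\in\Pi(\bs\mu)}\int_Xc\,d\pi
=\max_{\bs f\in\cN_c}J_{\bs\mu}(\bs f),
\qquad J_{\bs\mu}(\bs f)=\sum_{k=1}^K\int f_k\,d\mu_k.
\end{equation}
Here $\Pi(\bs\mu)$ is the set of couplings and $\cN_c$ is the compact class of
normalized mutually $c$-conjugate families. Let $\cS_c(\bs\mu)$ be the set of
maximizers, and let $d_H^\infty$ be the Hausdorff distance for the product
uniform norm. The joint stability results of~\cite{CAB} rest on the estimate
\[
d_H^\infty(\cN_c,\cN_{\widetilde c})\le(2^K-1)\|c-\widetilde c\|_\infty .
\]
The rates given there for optimizers also require the growth condition
\begin{equation}\label{eq:growth-hyp}
\MOT_c(\bs\mu)-J_{\bs\mu}(\bs g)
\ge\kappa\operatorname{dist}_\infty\bigl(\bs g,\cS_c(\bs\mu)\bigr)^p
\qquad(\bs g\in\cN_c).
\end{equation}
That paper verifies \eqref{eq:growth-hyp} on finite spaces and asks for criteria
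beyond them. We find the best constant in the first estimate, and we
prove~\eqref{eq:growth-hyp} with the best exponent for a large class of
continuous problems.

\paragraph{The optimal constant for the conjugate class.}
For bounded costs on arbitrary sets, we show that
\[
d_H^\infty(\cN_c,\cN_{\widetilde c})\le(2K-1)\|c-\widetilde c\|_\infty,
\]
and that equality can occur for every $K$ (Theorem~\ref{thm:class}). As
compactness is not used, joint upper stability extends to the Polish setting
of~\cite{CAB} (Corollary~\ref{cor:polish}).

\paragraph{H\"older stability without a growth hypothesis.}
Suppose that the first $K-1$ marginals are bounded below by a multiple of
Lebesgue measure on John domains of $\R^d$. Suppose also that $c$ is Lipschitz,
and is semiconcave of order $\alpha\in(0,1]$ in each of these variables. Every
$\mathcal C^{1,\alpha}$ cost qualifies. Set
\begin{equation}\label{eq:exponents}
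\beta=\frac{\alpha}{1+\alpha},\qquad
\theta=\min\Bigl\{\frac1{d+1},\,\beta\Bigr\}.
\end{equation}
Our main result, Theorem~\ref{thm:main}, establishes \eqref{eq:growth-hyp} with
$p=1/\theta=1+\max\{d,1/\alpha\}$. For every continuous cost $\widetilde c$ and
all marginals $\bs\nu$, with $\delta=\|c-\widetilde c\|_\infty$, it gives
\[
d_H^\infty\bigl(\cS_{\widetilde c}(\bs\nu),\cS_c(\bs\mu)\bigr)
\le(2K-1)\delta+C(K-1)\Bigl(\delta+\sum_{k=1}^KW_1(\mu_k,\nu_k)\Bigr)^{\theta}.
\]
The constant $C$ is independent of $K$, and depends on the reference problem
only through the constants in the hypotheses. For $K\ge3$ the exponent $\theta$
is optimal, whether one perturbs the cost alone or the marginals alone
(Theorem~\ref{thm:sharp}).

\paragraph{Two marginals versus three.}
For cost perturbations, the dependence on the dimension is a multimarginal
effect. If $K=2$ and the first density is also bounded above, the optimal
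exponent is $\beta$ in every dimension (Theorem~\ref{thm:two}). For instance,
for concave Lipschitz costs and uniform marginals on $[0,1]^d$, the exponent
$1/2$ is valid when $K=2$, whereas no exponent above $1/(d+1)$ is valid when
$K\ge3$. The reason is that, with three marginals, a change in one potential can
be balanced by two changes of half its size. Repeating this step turns a small
perturbation of the cost into a much larger change of the potentials on a small
set.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:class} treats the
conjugate class. Section~\ref{sec:quant} proves the growth and stability
estimates, and Section~\ref{sec:sharp} proves their optimality.
Section~\ref{sec:related} discusses earlier results and the origin of the
methods, and Section~\ref{sec:conclusion} lists remaining questions. Two
supporting proofs are in Appendix~\ref{sec:appendix}.

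\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation and setting.}
We allow any $K\ge2$. Unless stated otherwise, the $X_k$ are nonempty compact
metric spaces and costs are continuous. The subscript $\setminus k$ deletes the
$k$-th component. For a family $\bs f=(f_1,\ldots,f_K)$ of real-valued
functions, put
\[
(\oplus\bs f)(\bs x)=\sum_kf_k(x_k),\qquad
S_{\bs f}=c-\oplus\bs f,\qquad
\|\bs f\|_\infty=\max_k\|f_k\|_\infty .
\]
The family is \emph{feasible} if its slack $S_{\bs f}$ is nonnegative, and its
\emph{contact set} is $\{S_{\bs f}=0\}$. It is \emph{mutually $c$-conjugate} if,
for all $k$ and $x_k$,
\[
f_k(x_k)=P_c(\bs f_{\setminus k})(x_k)
:=\inf_{\bs x_{\setminus k}}\Bigl\{c(\bs x)-\sum_{l\ne k}f_l(x_l)\Bigr\}.
\]
Points $x_k^\circ\in X_k$, $k<K$, are fixed, and $\cN_c$ consists of the mutually
$c$-conjugate families with $f_k(x_k^\circ)=0$ for $k<K$. We write
$\osc u=\sup u-\inf u$. Lebesgue measure is denoted by $\Leb$ or $|\cdot|$, balls
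$B(z,r)$ are open, and $\langle u\rangle_B$ is the Lebesgue average of $u$ on $B$.

\medskip
\noindent\textbf{Conjugation and duality.}
We use two known results. They are stated for $K\ge3$
in~\cite[Lemma~6 and Theorem~5]{CAB} and are classical for $K=2$; see
also~\cite{Griessler,Kellerer}.
\begin{itemize}
\item[(F1)] On arbitrary nonempty sets, every real-valued feasible family lies
componentwise below a real-valued mutually $c$-conjugate family.
\item[(F2)] For a continuous cost on compact spaces, mutually $c$-conjugate
families have continuous components, and \eqref{eq:duality} holds with both
extrema attained.
\end{itemize}

\noindent\textbf{Elementary consequences.}
Adding constants with zero sum preserves $\oplus\bs f$ and conjugacy. A feasible
family whose contact set projects onto each $X_k$ is mutually conjugate. A
continuous feasible family and a coupling are both optimal if and only if the
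coupling is supported in the contact set. If $c$ is $L$-Lipschitz in $x_k$, so
is the $k$-th component of any mutually conjugate family. Finally,
\begin{equation}\label{eq:osc-norm}
\|\bs g-\bs f\|_\infty\le\sum_{k<K}\osc(g_k-f_k)\qquad(\bs f,\bs g\in\cN_c).
\end{equation}
Indeed, normalization gives $\|g_k-f_k\|_\infty\le\osc(g_k-f_k)$ for $k<K$, and
conjugacy gives $\|g_K-f_K\|_\infty\le\sum_{k<K}\|g_k-f_k\|_\infty$.

\section{Dependence of the normalized conjugate class on the cost}\label{sec:class}

The exponential constant in~\cite[Theorem~7]{CAB} comes from adding up errors
along successive transforms. Since all these transforms move the family upward,
the errors do not in fact accumulate.

\begin{theorem}[Optimal Lipschitz constant]\label{thm:class}
Let $c,\widetilde c$ be bounded costs on a product of $K$ nonempty sets, and let
$\delta=\|c-\widetilde c\|_\infty$. For every $\bs g\in\cN_{\widetilde c}$ there
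is $\bs h\in\cN_c$ such that
\[
\oplus\bs h\ge\oplus\bs g-\delta,\qquad
\|h_k-g_k\|_\infty\le2\delta\quad(k<K),\qquad
\|h_K-g_K\|_\infty\le(2K-1)\delta .
\]
In particular, $d_H^\infty(\cN_c,\cN_{\widetilde c})\le(2K-1)\delta$. For every
$K\ge2$, equality holds for some pair of distinct costs on $\{0,1\}^K$.
\end{theorem}

\begin{proof}
The family $\bs a=(g_1,\ldots,g_{K-1},g_K-\delta)$ is $c$-feasible. By (F1), it
lies below a mutually $c$-conjugate family $\bs b$. Partial transforms reverse
order, so
\[
a_k\le b_k=P_c(\bs b_{\setminus k})\le P_c(\bs a_{\setminus k})
\le P_{\widetilde c}(\bs a_{\setminus k})+\delta=a_k+2\delta
\qquad(1\le k\le K).
\]
The last equality uses the $\widetilde c$-conjugacy of $\bs g$. Thus
$v_k=b_k-a_k$ takes values in $[0,2\delta]$. Let $\bs h\in\cN_c$ be obtained from
$\bs b$ by a zero-sum shift. Then $\oplus\bs h\ge\oplus\bs a=\oplus\bs g-\delta$.
Since $\bs g$ is normalized,
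\[
h_k-g_k=v_k-v_k(x_k^\circ)\quad(k<K),\qquad
h_K-g_K=v_K-\delta+\sum_{k<K}v_k(x_k^\circ).
\]
This gives the bounds on the components. The Hausdorff estimate follows by
symmetry.

For the equality case, take $X_k=\{0,1\}$, $x_k^\circ=1$ and
$N(\bs x)=\sum_kx_k$. The costs $c=2N-1$ and $\widetilde c=2(N-1)_+$ satisfy
$\delta=1$. The minimum of $\widetilde c$ with any one coordinate fixed is zero,
so $\bs 0\in\cN_{\widetilde c}$. Because $c$ is additive, $\cN_c$ has the single
element given by $f_k(x_k)=2x_k-2$ for $k<K$ and $f_K(x_K)=2x_K+2K-3$. Its norm
is $2K-1$.
\end{proof}

Suppose now that $\bs g\in\cS_{\widetilde c}(\bs\nu)$, and let $\bs h$ be as in
the theorem. Applying the theorem to $\bs f\in\cN_c$, with the costs exchanged,
gives a member of $\cN_{\widetilde c}$ with objective at least
$J_{\bs\nu}(\bs f)-\delta$. Hence
\begin{equation}\label{eq:near-opt}
J_{\bs\nu}(\bs h)\ge J_{\bs\nu}(\bs g)-\delta\ge J_{\bs\nu}(\bs f)-2\delta
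\qquad(\bs f\in\cN_c).
\end{equation}
The same argument works for bounded continuous costs on Polish spaces, where
conjugate families are bounded and upper semicontinuous.

\begin{corollary}[Joint upper stability on Polish spaces]\label{cor:polish}
Let the $X_k$ be Polish and let $c\in\mathcal C_b(X)$. Assume that, for each $k$,
the set $\{c(x_k,\cdot):x_k\in X_k\}$ is totally bounded in the uniform norm. Let
$c_n\in\mathcal C_b(X)$ converge uniformly to $c$, let $\mu_k^n\to\mu_k$ weakly,
and let $\bs g^n\in\cS_{c_n}(\bs\mu^n)$. Then
$\operatorname{dist}_\infty(\bs g^n,\cS_c(\bs\mu))\to0$.
\end{corollary}

\begin{proof}
Under this assumption, $\cN_c$ is a compact subset of
$\prod_k\mathcal C_b(X_k)$~\cite[Proposition~4]{CAB}. Theorem~\ref{thm:class}
gives $\bs h^n\in\cN_c$ with $\|\bs h^n-\bs g^n\|_\infty\to0$. Passing to the
limit in \eqref{eq:near-opt} shows that each cluster point of $(\bs h^n)$
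maximizes $J_{\bs\mu}$ on $\cN_c$.
\end{proof}

\section{Quantitative stability of normalized optimizers}\label{sec:quant}

We first compare two semiconcave functions on a domain, with no reference to
transport. We then apply this comparison to one coordinate at a time.

Fix $d\ge1$, $\alpha\in(0,1]$ and positive constants $A,R,L,m$, and define
$\beta,\theta$ by \eqref{eq:exponents}. In this section, $C$ denotes a constant
that depends only on $d,\alpha,A,R,L,m$.

\subsection{Functions with common approximate supergradients}

An open set $\Omega\subset\R^d$ is a \emph{John domain} with constants $(A,R)$ if
there is $z_0\in\Omega$ with the following property. For each $x\in\Omega$, some
$A$-Lipschitz curve $\gamma:[0,R]\to\Omega$ satisfies
\[
\gamma(0)=x,\qquad\gamma(R)=z_0,\qquad B(\gamma(r),2r)\subset\Omega\quad(0<r\le R).
\]
Such a set is connected, contains $B(z_0,2R)$, and has diameter at most $2AR$.
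Bounded convex domains and bounded connected Lipschitz domains are examples.

For $F:\overline\Omega\to\R$, $x\in\Omega$ and $t\ge0$, let $\partial^tF(x)$ be
the set of $\xi\in\R^d$ such that
\[
F(y)\le F(x)+\xi\cdot(y-x)+L|y-x|^{1+\alpha}+t
\qquad\text{whenever }[x,y]\subset\Omega .
\]
Our class of $\alpha$-semiconcave functions is
\[
\cK(\Omega)=\{F:\overline\Omega\to\R\ :\ F\text{ is $L$-Lipschitz and }
\partial^0F(x)\ne\varnothing\text{ for all }x\in\Omega\}.
\]
It is stable under adding constants and taking the minimum of two functions. If
$F\in\cK(\Omega)$ is differentiable at $x\in\Omega$, then
$\partial^0F(x)=\{\nabla F(x)\}$.

\begin{proposition}[Comparison estimate]\label{prop:compare}
Let $\Omega$ be a John domain with constants $(A,R)$, let $F,G\in\cK(\Omega)$,
and let $s:\Omega\to[0,\infty)$ be integrable. Assume that
\begin{equation}\label{eq:common}
\partial^{s(x)}F(x)\cap\partial^{s(x)}G(x)\ne\varnothing\qquad(x\in\Omega).
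\end{equation}
Set $u=G-F$ and $E=\int_\Omega s\,dx$, and define $q$ by $q\beta=2d/(2d-1)$. Then
\begin{align}
\osc u&\le CE^\theta,\label{eq:sup}\\
\min_{a\in\R}\|u-a\|_{L^q(\Omega)}&\le CE^\beta.\label{eq:Lq}
\end{align}
\end{proposition}

\begin{proof}
\emph{Step 1: Difference quotients.}
Let $e$ be a unit vector, let $h>0$, and suppose that
$[x-he,x+he]\subset\Omega$. Every $\xi\in\partial^tF(x)$ satisfies
\[
\frac{F(x+he)-F(x)}h-Lh^\alpha-\frac th\le\xi\cdot e
\le\frac{F(x)-F(x-he)}h+Lh^\alpha+\frac th .
\]
At a point of differentiability, $\partial_eF(x)$ satisfies the same bounds with
$t=0$. Therefore
\[
|\partial_eF(x)-\xi\cdot e|\le Q_hF(x)+2Lh^\alpha+\frac th,\qquad
Q_hF(x):=\frac{2F(x)-F(x+he)-F(x-he)}h .
\]
We use this for both $F$ and $G$, with the common vector from \eqref{eq:common}.
For almost every such $x$, we get
\begin{equation}\label{eq:pointwise}
|\partial_eu|\le Q_hF+Q_hG+4Lh^\alpha+2s/h .
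\end{equation}

\emph{Step 2: The estimate on a ball.}
Let $B=B(z,r)$ with $B(z,2r)\subset\Omega$, and let $h\le r$. We have
$Q_hF(x)=\phi(x-he)-\phi(x)$, where $\phi(x)=(F(x+he)-F(x))/h$ is bounded by $L$.
Hence
\begin{equation}\label{eq:telescope}
\int_BQ_hF\,dx\le L\,|B\triangle(B-he)|\le Chr^{d-1},
\end{equation}
and likewise for $G$. Put $\sigma=\langle s\rangle_B$. Averaging
\eqref{eq:pointwise} over $B$, for each coordinate direction, gives
\[
\langle|\nabla u|\rangle_B\le C\bigl(h/r+h^\alpha+\sigma/h\bigr).
\]
If $0<\sigma\le r$, take $h=\min\{(r\sigma)^{1/2},\sigma^{1/(1+\alpha)}\}\le r$.
If $\sigma=0$, let $h\to0$. Since also $|\nabla u|\le2L$, in all cases
\begin{equation}\label{eq:ball}
\langle|\nabla u|\rangle_B\le C\min\bigl\{1,\ (\sigma/r)^{1/2}+\sigma^\beta\bigr\}.
\end{equation}

\emph{Step 3: Integration along a John curve.}
Fix $x\in\Omega$ with its curve $\gamma$, and put $B_r=B(\gamma(r),r)$. The
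function
\[
r\longmapsto\frac1{|B(0,1)|}\int_{B(0,1)}u(\gamma(r)+ry)\,dy
\]
is Lipschitz on $[0,R]$. It equals $u(x)$ at $r=0$. At $r=R$ it equals
$a:=\langle u\rangle_{B(z_0,R)}$, which does not depend on $x$. Differentiating
under the integral, we obtain
\begin{equation}\label{eq:chain}
|u(x)-a|\le(A+1)\int_0^R\langle|\nabla u|\rangle_{B_r}\,dr .
\end{equation}
In particular, $u$ is constant if $E=0$.

\emph{Step 4: The uniform estimate.}
As $\osc u\le C$, we may assume that $0<E\le\min\{1,R^{1+\alpha}\}$. Suppose
first that $d\ge2$. We have $\langle s\rangle_{B_r}\le CEr^{-d}$ and
$\min\{1,\sigma^\beta\}\le\sigma^\theta$. Thus \eqref{eq:ball} and
\eqref{eq:chain} give
\[
|u(x)-a|\le C\int_0^\infty\min\bigl\{1,(Er^{-d-1})^{1/2}\bigr\}\,dr
+C\int_0^R(Er^{-d})^\theta\,dr\le CE^{1/(d+1)}+CE^\theta .
\]
The integrals converge because $(d+1)/2>1$ and $d\theta<1$. This proves
\eqref{eq:sup} for $d\ge2$.

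If $d=1$, then $\Omega$ is an interval and $\theta=\beta$. Take
$h=E^{1/(1+\alpha)}$, and integrate \eqref{eq:pointwise} over the points at
distance more than $h$ from the endpoints, using the cancellation
in~\eqref{eq:telescope}. On the remaining points use $|u'|\le2L$. This gives
$\int_\Omega|u'|\le C(h+h^\alpha+E/h)\le CE^\beta$.

\emph{Step 5: The integral estimate.}
Since $\beta\le1/2$, the right side of \eqref{eq:ball} is at most
$C(\sigma/r)^\beta$ for $r\le R$. Moreover $B_r\subset B(x,(A+1)r)$. Hence
\[
|u(x)-a|\le C\int_0^Rr^{-\beta}s_r(x)^\beta\,dr,\qquad
s_r(x):=r^{-d}\int_{\Omega\cap B(x,(A+1)r)}s\,dy .
\]
Young's convolution inequality gives
$\|s_r\|_{L^{q\beta}}\le CEr^{-d+d/(q\beta)}=CEr^{-1/2}$. By Minkowski's
inequality,
\[
\|u-a\|_{L^q(\Omega)}\le CE^\beta\int_0^Rr^{-3\beta/2}\,dr\le CE^\beta.\qedhere
\]
\end{proof}

\subsection{Power growth and simultaneous perturbations}

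\begin{assumption}[Reference problem]\label{ass}
The cost $c$ is $L$-Lipschitz in each variable. For each $k<K$:
\begin{itemize}
\item[(a)] $X_k=\overline{\Omega_k}$, where $\Omega_k\subset\R^d$ is a John domain
with constants $(A,R)$;
\item[(b)] $\mu_k\ge m\Leb|_{\Omega_k}$;
\item[(c)] $c(\cdot,\bs z_{\setminus k})\in\cK(\Omega_k)$ for every
$\bs z_{\setminus k}\in X_{\setminus k}$.
\end{itemize}
\end{assumption}

The marginals may have singular parts, and $\mu_K$ is any probability measure on
any compact metric space. Admissible costs include $\sum_{k<l}|x_k-x_l|^{p}$ for
$p>1$, with $\alpha=\min\{1,p-1\}$. They also include barycentric and matching
costs $\min_{y\in Y}\sum_kc_k(x_k,y)$, with $Y$ compact and $c_k$ of class
$\mathcal C^{1,\alpha}$.

The link with Proposition~\ref{prop:compare} is the following observation.

\begin{lemma}[Slack and supergradients]\label{lem:slack}
Under Assumption~\ref{ass}, let $\bs f,\bs g$ be continuous feasible families and
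let $k<K$. Then \eqref{eq:common} holds on $\Omega_k$ for $F=f_k$, $G=g_k$ and
the continuous function
\[
s(x_k)=\min_{\bs z_{\setminus k}}\,(S_{\bs f}+S_{\bs g})(x_k,\bs z_{\setminus k}).
\]
\end{lemma}

\begin{proof}
Let $\bs x=(x_k,\bs z_{\setminus k})$ attain the minimum, and choose
$\xi\in\partial^0[c(\cdot,\bs z_{\setminus k})](x_k)$. Feasibility of $\bs g$ at
$(y,\bs z_{\setminus k})$ reads
\[
g_k(y)\le g_k(x_k)+c(y,\bs z_{\setminus k})-c(\bs x)+S_{\bs g}(\bs x).
\]
Since $S_{\bs g}(\bs x)\le s(x_k)$, we get $\xi\in\partial^{s(x_k)}g_k(x_k)$. The
same argument applies to $\bs f$.
\end{proof}

\begin{theorem}[Power growth and joint H\"older stability]\label{thm:main}
Under Assumption~\ref{ass}, $\cS_c(\bs\mu)$ consists of one family $\bs f$. The
following statements hold with $C=C(d,\alpha,A,R,L,m)$.
\begin{itemize}
\item[(i)] For every $\bs g\in\cN_c$ and every $k<K$,
\[
\osc(g_k-f_k)\le C\bigl(\MOT_c(\bs\mu)-J_{\bs\mu}(\bs g)\bigr)^\theta .
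\]
Thus \eqref{eq:growth-hyp} holds with $p=1+\max\{d,1/\alpha\}$ and
$\kappa=(C(K-1))^{-p}$.
\item[(ii)] Let $\widetilde c\in\mathcal C(X)$ and let $\bs\nu$ be any marginal
tuple. Put $\delta=\|c-\widetilde c\|_\infty$ and $W=\sum_kW_1(\mu_k,\nu_k)$. Then
\[
d_H^\infty\bigl(\cS_{\widetilde c}(\bs\nu),\cS_c(\bs\mu)\bigr)
\le(2K-1)\delta+C(K-1)(\delta+W)^\theta .
\]
Moreover, every $\bs g\in\cS_{\widetilde c}(\bs\nu)$ satisfies
$\|g_k-f_k\|_\infty\le2\delta+C(\delta+W)^\theta$ for $k<K$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Fix any $\bs f\in\cS_c(\bs\mu)$ and an optimal plan $\pi$. The infima
defining $f_k$ and $g_k$ are attained. So, at every point, each of these
functions is touched from above by a section of $c$ plus a constant. Hence
$f_k,g_k\in\cK(\Omega_k)$. The function $s$ of Lemma~\ref{lem:slack} satisfies
\[
m\int_{\Omega_k}s\,dx\le\int s\,d\mu_k\le\int_X(S_{\bs f}+S_{\bs g})\,d\pi
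=\MOT_c(\bs\mu)-J_{\bs\mu}(\bs g).
\]
Estimate \eqref{eq:sup} now gives the oscillation bound. Uniqueness and
\eqref{eq:growth-hyp} follow from \eqref{eq:osc-norm}.

(ii) Let $\bs g\in\cS_{\widetilde c}(\bs\nu)$, and take $\bs h\in\cN_c$ from
Theorem~\ref{thm:class}. Each $f_k-h_k$ is $2L$-Lipschitz, so
\eqref{eq:near-opt} yields
\[
J_{\bs\mu}(\bs f)-J_{\bs\mu}(\bs h)
\le2\delta+\sum_k\int(f_k-h_k)\,d(\mu_k-\nu_k)\le2\delta+2LW .
\]
By (i), $\osc(h_k-f_k)\le C(\delta+W)^\theta$ for $k<K$. Combining this with
\eqref{eq:osc-norm} and the bounds on $\bs h-\bs g$ controls $\bs g-\bs f$ as
claimed. Since $\cS_c(\bs\mu)=\{\bs f\}$, the Hausdorff distance is the supremum
of $\|\bs g-\bs f\|_\infty$ over $\bs g\in\cS_{\widetilde c}(\bs\nu)$.
\end{proof}

No regularity is required of the perturbed problem. Its marginals may be
discrete, and its optimizer need not be unique.

\subsection{Cost perturbations with two marginals}

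For $K=2$, two feasible pairs can be combined by taking a minimum in one
component and a maximum in the other. This localizes the slack to sublevel sets
of the difference of the potentials, and removes the dimension from the exponent.

\begin{theorem}[A dimension-free exponent for $K=2$]\label{thm:two}
Let $K=2$, let Assumption~\ref{ass} hold, and suppose that
$\mu_1\le M\Leb|_{\Omega_1}$. For every $\widetilde c\in\mathcal C(X)$, with
$\delta=\|c-\widetilde c\|_\infty$,
\[
d_H^\infty\bigl(\cS_{\widetilde c}(\bs\mu),\cS_c(\bs\mu)\bigr)\le3\delta+C\delta^\beta,
\]
where $C$ now also depends on $M$.
\end{theorem}

See Appendix~\ref{app:two} for the proof.

\section{Optimality of the exponents}\label{sec:sharp}

We show that larger exponents fail even if the constant is allowed to depend on
the reference problem in an arbitrary way.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $K\ge3$, $d\ge1$, $\alpha\in(0,1]$ and $\theta'>\theta$.
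\begin{itemize}
\item[(i)] Let all $\mu_k$ be uniform on $X_k=[0,1]^d$. There are costs $c_n$
converging uniformly to a cost $c$, all satisfying Assumption~\ref{ass} with
common constants, such that
\[
\|c_n-c\|_\infty^{-\theta'}\,d_H^\infty\bigl(\cS_{c_n}(\bs\mu),\cS_c(\bs\mu)\bigr)
\longrightarrow\infty .
\]
\item[(ii)] There are a pair $(c,\bs\mu)$ satisfying Assumption~\ref{ass} and
marginal tuples $\bs\mu^n$ converging weakly to $\bs\mu$ such that
\[
\Bigl(\sum_kW_1(\mu_k^n,\mu_k)\Bigr)^{-\theta'}
d_H^\infty\bigl(\cS_c(\bs\mu^n),\cS_c(\bs\mu)\bigr)\longrightarrow\infty .
\]
\end{itemize}
For $K=2$, statement (i) holds whenever $\theta'>\beta$.
\end{theorem}

A smaller power $p$ in Theorem~\ref{thm:main}(i) would give a larger exponent in
Theorem~\ref{thm:main}(ii). Hence $p=1+\max\{d,1/\alpha\}$ is optimal as well.

The costs below involve two or three variables. Any other variable is given the
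uniform law on $[0,1]^d$, and its conjugate potential is constant. We do not
normalize the families, because the bound
$\|\bs g-\bs f\|_\infty\ge\frac12\osc(g_1-f_1)$ holds after any shift.

\subsection{Two explicit examples}

\begin{example}[The exponent $\beta$]\label{ex:beta}
Let $\mu_1,\mu_2$ be uniform on $[0,1]^d$ and let $e$ be the first coordinate
vector. Set $c_0=|x_1-x_2|^{1+\alpha}$ and, for $0<z\le1$,
\[
c_z=c_0+z\tanh t,\qquad t=z^{-1/(1+\alpha)}(x_1-x_2)\cdot e .
\]
By scaling, these costs are bounded in $\mathcal C^{1,\alpha}$, and
$\|c_z-c_0\|_\infty\le z$. The pair
$\bs g^z=(z^\beta x_1\cdot e,-z^\beta x_2\cdot e)$ has sum $zt$. It is
$c_z$-feasible because $t-\tanh t\le|t|^{1+\alpha}$ on $\R$. Its contact set
contains the diagonal, so it is conjugate and optimal. The same is true of
$\bs g^0=\bs0$ for $c_0$. As $\osc(g_1^z-g_1^0)=z^\beta$, no exponent above
$\beta$ is valid for cost perturbations, for any $K\ge2$.

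If $K\ge3$, we may instead treat $z\in X_K=[0,1]$ as the last variable, with cost
$c_z(x_1,x_2)$. Assumption~\ref{ass} holds, since
$\partial_zc_z=\tanh t-t/((1+\alpha)\cosh^2t)$ is bounded. When the last marginal
is the unit mass at $z$, the first two components of any optimizer form, up to
constants, an optimal pair for $c_z$. This pair has contact on the whole
diagonal, so it is conjugate. By uniqueness in Theorem~\ref{thm:main}, it equals
$\bs g^z$ up to constants. The unit masses at $0$ and $z$ are at $W_1$ distance
$z$. Thus no exponent above $\beta$ is valid for marginal perturbations.
\end{example}

\begin{example}[The exponent $1/(d+1)$ for marginal perturbations]\label{ex:cone}
Let $X_1=X_K$ be the closed unit ball of $\R^d$, and let $c=-x_1\cdot x_K$. Let
$\mu_1$ be uniform, and let $\mu_K$ be its image under $x\mapsto x/|x|$. For
$0\le r<1$, the functions
\[
g_1^r(x)=-(|x|-r)_+,\qquad g_K^r(y)=-r|y|
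\]
are $c$-transforms of each other. They have contact at $(x,x/|x|)$ whenever
$x\ne0$ and $|x|\ge r$. They are therefore optimal when $\mu_1$ is replaced by
its image $\mu_1^r$ under $x\mapsto\max\{|x|,r\}\,x/|x|$. We have
$W_1(\mu_1^r,\mu_1)\le r^{d+1}$ and $\osc(g_1^r-g_1^0)=r$.
\end{example}

\begin{remark}[No power growth for $\mathcal C^1$ costs]
Take uniform marginals on $[0,1]$ and the $\mathcal C^1$ cost
$c=\omega(|x_1-x_2|)$, where $\omega(t)=t/(1-\log t)$. An optimizer has contact on
the diagonal. Hence $|f_1(x)-f_1(y)|\le\omega(|x-y|)$, and $f_1$ is constant. For
$0<\varepsilon<1$, the cost $\max\{c,\varepsilon(x_1-x_2)\}$ is within
$\exp(1-1/\varepsilon)$ of $c$ and has the optimizer
$(\varepsilon x_1,-\varepsilon x_2)$. So no H\"older estimate holds if
Assumption~\ref{ass}(c) is replaced by $\mathcal C^1$ regularity.
\end{remark}

\subsection{A three-marginal cascade}

It remains to obtain the exponent $1/(d+1)$ without moving the marginals.

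\begin{proposition}[Amplification of cost perturbations]\label{prop:cascade}
Let $K=3$ and let all marginals be uniform on $Q=[0,1]^d$. There are concave
costs $c,c_1,c_2,\ldots$ on $Q^3$ with a common Lipschitz constant, and a
constant $C=C(d)$, such that for all $n\ge1$
\[
\|c_n-c\|_\infty\le C\,2^{-n(d+1)/d},\qquad
d_H^\infty\bigl(\cS_{c_n}(\bs\mu),\cS_c(\bs\mu)\bigr)\ge C^{-1}n^{-5}\,2^{-n/d}.
\]
\end{proposition}

The $n$-th perturbed potential will differ from the reference one by $n+1$ bumps
of alternating signs. Each bump has twice the volume of the preceding one and
about half its height. The highest bump determines the change of the potential,
and the lowest bounds the change of the cost.

Write $\Tan_xF(y)=F(x)+\nabla F(x)\cdot(y-x)$. On $\R^d$, define
\[
\Phi(x)=\sqrt{1+|x|^2},\qquad w=\Bigl(\frac1\Phi-\frac12\Bigr)_+,\qquad
\Psi_\tau=\tau w^2-\Phi .
\]
Then $0\le w\le w(0)=1/2$, and $w(x)=0$ for $|x|\ge\sqrt3$.

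\begin{lemma}[A single bump]\label{lem:bump}
There is $\tau_0\in(0,1/16]$ with the following property. If
$|\tau|,|\sigma|\le\tau_0$, then $\Psi_\tau$ is concave, $\mathcal C^1$ and
$2$-Lipschitz, and
\[
\Psi_{\tau+\sigma}(y)-\Tan_x\Psi_\tau(y)\le\frac{\sigma}{1-4\sigma}\,w(x)^2
\qquad(x,y\in\R^d).
\]
\end{lemma}

This computation is carried out in Appendix~\ref{app:bump}.

\begin{proof}[Proof of Proposition~\ref{prop:cascade}]
\emph{Step 1: The potentials.}
Put $\tau_j=2^{-j/2}\tau_0$, and define $b_j>0$ by
\begin{equation}\label{eq:balance}
b_0=1,\qquad\frac{b_j}{1-4\tau_j}=\frac{2b_{j+1}}{1+4\tau_{j+1}} .
\end{equation}
Since $\sum_j\tau_j<\infty$, we have $b_j\le C2^{-j}$. For $n\ge1$ and
$0\le j\le n$, set
\[
\rho_n=\frac{2^{-n/d}}{100\,n^3},\qquad r_{n,j}=2^{j/d}\rho_n,\qquad
h_{n,j}=n^{-2}\rho_nb_j .
\]
Because $\sum_{n,j}4r_{n,j}<1$, we can place pairwise disjoint balls
$B_{n,j}=B(z_{n,j},2r_{n,j})$ in $Q$. They satisfy $|B_{n,j+1}|=2|B_{n,j}|$. Let
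$A_n=\bigcup_jB_{n,j}$ and $w_{n,j}(x)=w((x-z_{n,j})/r_{n,j})$. For $\ell\ge0$,
define
\[
F^\ell(x)=\sum_{n\ge1}\sum_{j=0}^n\frac{h_{n,j}}{\tau_j}\,
\Psi_{t_{n,j}^\ell}\Bigl(\frac{x-z_{n,j}}{r_{n,j}}\Bigr),\qquad
t_{n,j}^\ell=\begin{cases}(-1)^j\tau_j,&n=\ell,\\0,&n\ne\ell.\end{cases}
\]
The $(n,j)$ term has $\mathcal C^1(Q)$ norm at most
$Ch_{n,j}/(\tau_jr_{n,j})\le Cn^{-2}2^{-j/2}$. Thus the functions $F^\ell$ are
concave and bounded in $\mathcal C^1(Q)$. For $n\ge1$,
\begin{equation}\label{eq:spike}
F^n-F^0=\sum_{j=0}^n(-1)^jh_{n,j}w_{n,j}^2,\qquad
\osc(F^n-F^0)\ge\frac{h_{n,0}}4=\frac{2^{-n/d}}{400\,n^5}.
\end{equation}

For $\eta\in\{+1,-1\}$, put $E_0^\eta=0$ and
\[
E_n^\eta=\sum_{j=0}^n\frac{\eta(-1)^jh_{n,j}}{1-4\eta(-1)^j\tau_j}\,w_{n,j}^2
\qquad(n\ge1).
\]
The function $E_n^\eta$ is continuous and vanishes outside $A_n$. Let
$n,\ell\ge0$ be distinct. We apply Lemma~\ref{lem:bump} term by term, with
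$\sigma=(-1)^j\tau_j$ for the terms $(n,j)$, with $\sigma=-(-1)^j\tau_j$ for the
terms $(\ell,j)$, and with $\sigma=0$ otherwise. This gives
\begin{equation}\label{eq:tangent}
F^n(y)-\Tan_xF^\ell(y)\le E_n^{+}(x)+E_\ell^{-}(x)\qquad(x,y\in Q).
\end{equation}

\emph{Step 2: The couplings.}
Put $\delta_0=0$ and $\delta_n=h_{n,n}\le C2^{-n(d+1)/d}$ for $n\ge1$. Fix
$n\ge1$ and $\eta$. We construct a measure $\gamma_n^\eta$ on $A_n^3$ whose three
marginals equal $\Leb|_{A_n}$ and such that
\begin{equation}\label{eq:mix}
\sum_{k=1}^3E_n^\eta(x_k)\le\delta_n\qquad\text{for $\gamma_n^\eta$-a.e. }\bs x .
\end{equation}
Call $j$ positive if $\eta(-1)^j=1$, and negative otherwise. Pair each positive
$j<n$ with $j+1$; these pairs are disjoint. For such a pair, let
$D(x)=z_{n,j+1}+2^{1/d}(x-z_{n,j})$, which maps $B_{n,j}$ onto $B_{n,j+1}$. Take
the sum of the images of $\Leb|_{B_{n,j}}$ under the three maps
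\[
x\mapsto(x,Dx,Dx),\qquad x\mapsto(Dx,x,Dx),\qquad x\mapsto(Dx,Dx,x).
\]
Since $D$ doubles volumes, each marginal of this sum is Lebesgue measure on
$B_{n,j}\cup B_{n,j+1}$. Since $w_{n,j+1}\circ D=w_{n,j}$, relation
\eqref{eq:balance} makes the left side of \eqref{eq:mix} vanish at these triples.

On each unpaired ball, use the diagonal coupling. An unpaired index is either
$j=0$ and negative, or $j=n$ and positive. In the first case the left side of
\eqref{eq:mix} is nonpositive. In the second it is at most
$3\cdot\frac43h_{n,n}\cdot\frac14=\delta_n$. Adding these measures defines
$\gamma_n^\eta$.

For $\ell\ge0$, let $\pi^\ell\in\Pi(\bs\mu)$ be the sum of the measures
$\gamma_n^+$ for $n\ge1$, $n\ne\ell$, of $\gamma_\ell^-$ if $\ell\ge1$, and of the
diagonal coupling on $Q\setminus\bigcup_nA_n$. Its support $\Gamma^\ell$ is
compact, so it projects onto $Q$ in each coordinate. For each $n\ge1$,
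$\pi^\ell$-almost every triple has either all or none of its coordinates in
$A_n$. By \eqref{eq:mix} and continuity,
\begin{equation}\label{eq:support}
\sum_{k=1}^3\bigl(E_n^+(x_k)+E_\ell^-(x_k)\bigr)\le\delta_n+\delta_\ell
\qquad(\bs x\in\Gamma^\ell,\ n\ge0,\ n\ne\ell).
\end{equation}

\emph{Step 3: The costs.}
Let $\bs F^\ell=(F^\ell,F^\ell,F^\ell)$ and
\[
H^\ell(\bs y)=\min_{\bs x\in\Gamma^\ell}\sum_{k=1}^3\Tan_{x_k}F^\ell(y_k).
\]
These functions are concave and have a common Lipschitz constant. Concavity of
$F^\ell$ gives $\oplus\bs F^\ell\le H^\ell$, with equality on $\Gamma^\ell$.
Together with \eqref{eq:tangent} and \eqref{eq:support}, this shows that
\[
\oplus\bs F^n\le H^\ell+\delta_n+\delta_\ell\qquad\text{for all }n,\ell\ge0 .
\]
Define
\[
c=\inf_{\ell\ge0}(H^\ell+\delta_\ell),\qquad
c_n=\min\{c+\delta_n,H^n\}\quad(n\ge0).
\]
These costs are finite, concave and uniformly Lipschitz. From
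$c\le H^n+\delta_n$ we get $\|c_n-c\|_\infty\le\delta_n$; in particular $c_0=c$.
Moreover $\oplus\bs F^n\le c_n\le H^n$. Thus $\bs F^n$ is $c_n$-feasible and its
contact set contains $\Gamma^n$. It is therefore mutually $c_n$-conjugate and
optimal for $(c_n,\bs\mu)$, for every $n\ge0$. The optimizer for $c$ is unique by
Theorem~\ref{thm:main}, so \eqref{eq:spike} gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
If $\theta'>\beta$, Example~\ref{ex:beta} proves (i) for $K\ge2$ and (ii) for
$K\ge3$. Otherwise $\theta'>1/(d+1)$. Then (i) follows from
Proposition~\ref{prop:cascade} and (ii) from Example~\ref{ex:cone}. In both
constructions the cost is Lipschitz and concave in each variable, so
Assumption~\ref{ass} holds for every $\alpha$.
\end{proof}

\section{Related works}\label{sec:related}

\paragraph{Conjugate classes.}
Multimarginal duality is due to Kellerer~\cite{Kellerer}, and successive
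transforms appear in Griessler's work~\cite{Griessler}. We take from~\cite{CAB}
the class $\cN_c$ and the scheme that converts growth into stability, used here
in Theorem~\ref{thm:main}(ii). Theorem~\ref{thm:class} sharpens
\cite[Theorem~7]{CAB}. Theorem~\ref{thm:main} replaces the growth hypothesis of
\cite[Theorems~9 and~11]{CAB} by explicit conditions on the data. A result
analogous to Theorem~\ref{thm:class} in metric geometry is the sharp stability of
tight spans proved by Lang, Pav\'on and Z\"ust~\cite{LPZ}.

\paragraph{Two-marginal estimates.}
For the quadratic cost and a fixed regular source, Delalande and
M\'erigot~\cite{DM} bound the $L^2$ distance between potentials by $W_1^{1/2}$.
Letrouit and M\'erigot~\cite{LM} extend this to John domains, and Mischler and
Trevisan~\cite{MT} treat power costs. Finer fixed-source results for Brenier
potentials appear in~\cite{LMa,Ruan}.

The closest method to ours estimates gradients of potentials by the dual gap. For
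the quadratic cost it was developed by M\'erigot~\cite{Merigot}, by Cazelles,
Pauwels and Portales~\cite{CPP}, and by Ford~\cite{Ford2}, building
on~\cite{CDM}. Ganedi and Kouhkouh~\cite[Theorem~6.8]{GK} use finite differences
to obtain $L^1$ estimates governed by the power $\alpha/(1+\alpha)$ of the gap,
for strictly convex translation-invariant $\mathcal C^{1,\alpha}$ costs. Steps~1
and~2 of Proposition~\ref{prop:compare} are a local form of this idea; compare
also~\cite[Theorem~2.2 and Lemma~2.4]{Ford2}. Estimates on balls are combined with
the John condition in~\cite{LM} and by Han and Zhu~\cite{HZ2}, who also use
semiconcavity.

Interpolation of these integral bounds does not give our uniform exponent, even
for $K=2$. Combined with the Lipschitz bound, the $L^2$ estimate of~\cite{DM}
yields the exponent $1/(d+2)$, and an $L^1$ gradient estimate of order $\beta$
yields $\beta/d$. We reach $\theta$ by choosing the difference step separately at
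each scale. The proof of Theorem~\ref{thm:two} uses the classical lattice property
of feasible pairs and the level-set iteration of De~Giorgi and
Stampacchia~\cite{Stampacchia}.

\paragraph{Uniqueness and multimarginal stability.}
The uniqueness statement in Theorem~\ref{thm:main} is of a familiar kind;
see~\cite{SHM} for two marginals. Ford~\cite{Ford1} bounds the uniform diameter
of the optimizer set of a single two-marginal problem with an almost connected
support. Han and Zhu~\cite{HZ1} prove stability of multimarginal maps for the
barycentric quadratic cost and for uniformly concave costs of the sum, using a
reduction to two-marginal transport. Theorem~\ref{thm:main} uses no such
structure, and it allows the cost and all the marginals to vary. We know of no
earlier result that separates two marginals from three as
Theorems~\ref{thm:two} and~\ref{thm:sharp} do.

\section{Conclusion}\label{sec:conclusion}

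The normalized conjugate class has Lipschitz constant exactly $2K-1$ with respect
to the cost. Under Assumption~\ref{ass}, the dual gap grows at least like the
power $1+\max\{d,1/\alpha\}$ of the uniform distance to the optimizer. The
resulting stability exponent is optimal for each type of perturbation as soon as
$K\ge3$.

The costs in Proposition~\ref{prop:cascade} are concave and Lipschitz, but the
construction gives no uniform bound on their second derivatives. We have not
determined the best exponent for cost perturbations at a smooth reference cost
with $K\ge3$. Densities that vanish, and unbounded domains, are also outside the
scope of Theorem~\ref{thm:main}.

\appendix
\section{Appendix}\label{sec:appendix}

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}

We may assume that $\varepsilon:=2\delta>0$. Write $\Omega=\Omega_1$ and
$\cS_c(\bs\mu)=\{\bs f\}$. Let $\bs g\in\cS_{\widetilde c}(\bs\mu)$, and take
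$\bs h\in\cN_c$ from Theorem~\ref{thm:class}. Then
$\|\bs h-\bs g\|_\infty\le3\delta$ and
$S_{\bs h}\le\widetilde c-\oplus\bs g+\varepsilon$. If $\pi,\pi'\in\Pi(\bs\mu)$
are optimal for $c$ and $\widetilde c$ respectively, it follows that
\begin{equation}\label{eq:symmetric}
S_{\bs f}\le\varepsilon\quad\pi\text{-a.e.},\qquad
S_{\bs h}\le\varepsilon\quad\pi'\text{-a.e.}
\end{equation}
From now on we use only \eqref{eq:symmetric} and $\bs f,\bs h\in\cN_c$, so the two
families play symmetric roles. Put $u=h_1-f_1$ and $v=f_2-h_2$. By
\eqref{eq:osc-norm}, it suffices to prove $\osc u\le C\varepsilon^\beta$. Since
$(S_{\bs h}-S_{\bs f})(x,y)=v(y)-u(x)$ and slacks are nonnegative,
\begin{equation}\label{eq:order}
u(x)\le v(y)+\varepsilon\quad\pi\text{-a.e.},\qquad
v(y)\le u(x)+\varepsilon\quad\pi'\text{-a.e.}
\end{equation}

\medskip
\noindent\emph{Step 1: Truncation.}
For $T\in\R$, let $U_T=\{x\in\Omega:u(x)<T\}$ and
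\[
\bs h^T=\bigl(\min\{h_1,f_1+T\},\ \max\{h_2,f_2-T\}\bigr).
\]
This pair is feasible, and $h_1^T\in\cK(\Omega)$. Moreover,
\[
h_1^T-f_1=T-(T-u)_+,\qquad
S_{\bs h^T}(x,y)=S_{\bs f}(x,y)+(T-u(x))_+-(T-v(y))_+ .
\]
At $x\in\Omega\setminus U_T$, the function $f_1+T$ touches $h_1^T$ from above, so
$\partial^0f_1(x)\subset\partial^0h_1^T(x)$. On $U_T$ we use
Lemma~\ref{lem:slack}. Hence \eqref{eq:common} holds for $f_1$ and $h_1^T$ with
\[
s(x)=\mathbf 1_{U_T}(x)\min_y\,(S_{\bs f}+S_{\bs h^T})(x,y).
\]
The two inequalities in \eqref{eq:order}, used in turn, give
\[
\int_{U_T\times X_2}(T-v)_+\,d\pi\ge\int(T-\varepsilon-v)_+\,d\mu_2
\ge\int(T-2\varepsilon-u)_+\,d\mu_1 .
\]
Consequently,
\begin{align*}
m\int_\Omega s\,dx
&\le\int_{U_T\times X_2}\bigl(2S_{\bs f}+(T-u)_+-(T-v)_+\bigr)\,d\pi\\
&\le2\varepsilon\mu_1(U_T)+\int\bigl((T-u)_+-(T-2\varepsilon-u)_+\bigr)\,d\mu_1
\le4M\varepsilon|U_T| .
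\end{align*}
By \eqref{eq:Lq}, the function $(T-u)_+$ is within $C(\varepsilon|U_T|)^\beta$ of
a constant in $L^q(\Omega)$.

\medskip
\noindent\emph{Step 2: Iteration.}
Let $T_0$ be a median of $u$ for Lebesgue measure on $\Omega$. For $T\le T_0$,
the function $(T-u)_+$ vanishes on at least half of $\Omega$. This bounds the
constant in Step~1, and gives $\|(T-u)_+\|_{L^q}\le C(\varepsilon|U_T|)^\beta$.
Therefore
\[
(T-T')\,|U_{T'}|^{1/q}\le C\varepsilon^\beta|U_T|^\beta\qquad(T'<T\le T_0).
\]
For $H>0$, put $T_j=T_0-H\varepsilon^\beta(1-2^{-j})$ and $V_j=|U_{T_j}|$. Then
\[
V_{j+1}\le(2C/H)^q\,2^{qj}\,V_j^{q\beta}.
\]
Recall that $q\beta>1$, and let $\lambda=q/(q\beta-1)$. Choose $H$ so that
$(2C/H)^q|\Omega|^{q\beta-1}=2^{-\lambda}$. Induction gives
$V_j\le2^{-\lambda j}|\Omega|$. Thus $u\ge T_0-H\varepsilon^\beta$ almost
everywhere in $\Omega$, and everywhere on $\overline\Omega$ by continuity.

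Exchanging $\bs f$ and $\bs h$ replaces $u$ by $-u$, which has median $-T_0$.
This gives $u\le T_0+H\varepsilon^\beta$ and completes the proof.\hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:bump}}\label{app:bump}

The function $w^2$ is of class $\mathcal C^{1,1}$ and is $1$-Lipschitz. On its
support, $D^2\Phi\ge\Phi^{-3}I\ge I/8$. We can therefore choose
$\tau_0\in(0,1/16]$ such that $\Psi_\tau+\Phi/2=\tau w^2-\Phi/2$ is concave for
$|\tau|\le\tau_0$. Then $\Psi_\tau$ is concave, $\mathcal C^1$ and $2$-Lipschitz.

The unit vector $\mathsf n(x)=(1,x)/\Phi(x)\in\R^{d+1}$ has first coordinate
$1/\Phi(x)$. Hence
\[
\Phi(y)-\Tan_x\Phi(y)=\Phi(y)-\frac{1+x\cdot y}{\Phi(x)}
=\frac{\Phi(y)}2\,|\mathsf n(y)-\mathsf n(x)|^2\ge\frac12\bigl(w(y)-w(x)\bigr)^2 .
\]
Together with the concavity of $\Psi_\tau+\Phi/2$, this yields
\[
\Psi_{\tau+\sigma}(y)-\Tan_x\Psi_\tau(y)
\le\sigma w(y)^2-\frac14\bigl(w(y)-w(x)\bigr)^2 .
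\]
For $\sigma<1/4$, the maximum of $\sigma b^2-\frac14(b-a)^2$ over $b\in\R$ is
$\sigma a^2/(1-4\sigma)$. Taking $a=w(x)$ proves the lemma.\hfill$\Box$

\end{document}
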